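# Rigidity in synchronization: the closed surfaces on which every network reaches consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the round 2-sphere, gradient descent of the disagreement function synchronizes every connected network from almost all initial conditions. We ask which other closed surfaces behave in this way. An analytic surface has no stable equilibria apart from consensus, on any connected network, if and only if it is a topological sphere whose conformal vector fields satisfy a certain inequality. This finite-dimensional test has two consequences. First, synchronizing surfaces depend on at most 18 effective parameters, and convex surfaces in $\mathbb R^3$ attain this bound. Second, among surfaces of revolution that are at least as long as they are wide, the synchronizing ones form an explicit two-parameter family. It includes the King–Rosenau sausages, which can be arbitrarily long.

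**Keywords:** multi-agent systems, almost global stability, consensus, conformal geometry, rigidity

## 1 Introduction

Consensus seeking systems (CSS) on manifolds generalize the Kuramoto model and describe the alignment of orientations and of quantum states (Sarlette and Sepulchre, 2009; Lohe, 2010). Markdahl (2021a) shows that consensus is locally asymptotically stable on every closed analytic manifold. On the round sphere much more is true: every connected network synchronizes almost globally (Markdahl et al., 2018). Markdahl (2019) asks whether this extends to boundaries of convex sets. To our knowledge, the round sphere has remained the only closed surface in $\mathbb R^3$ known to have the property.

This paper contributes three results: (i) a necessary and sufficient condition for a closed analytic surface to have no stable equilibria besides consensus on any connected network, (ii) the exact number of parameters, 18, on which synchronizing surfaces can depend, and (iii) a complete list of the synchronizing surfaces of revolution that are at least as long as they are wide. Convexity is thus far from sufficient, yet the round sphere is not the only example.

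### 1.1 Literature review

Almost global synchronization on all connected graphs is known for spheres (Markdahl et al., 2018), including with nonlinear couplings (Criscitiello et al., 2024), and for many Stiefel manifolds (Markdahl et al., 2020; McRae and Boumal, 2024). It fails for directed graphs (Sidorenko and Thunberg, 2026). The positive results average the second variation over a family of perturbations, a method that goes back to Lawson and Simons (1973). Kajigaya (2023) applies it to geodesic energies on homogeneous spaces.

The closest earlier result is the sufficient condition for hypersurfaces in Markdahl (2019), which averages over projected coordinate fields. For surfaces in $\mathbb R^3$, that condition at nearby points forces the principal curvatures to be equal, so it covers only the round sphere. We also use averaging. What is new is that, on surfaces, we show the method to be complete and study all solutions of the resulting inequality.

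On the negative side, multiply connected manifolds are multistable (Markdahl, 2021b), and Cheng (2024) constructs stable geodesic nets on certain convex hypersurfaces. Elworthy and Rosenberg (1996) relate averaging to contracting stochastic flows. Our construction of stable equilibria starts from the classical weak stability of the identity map of a surface (Smith, 1975).

## 2 Preliminaries

### 2.1 Surfaces

A *surface* is a closed, connected, smooth, two-dimensional submanifold $\mathcal M\subset\mathbb R^m$. It has an induced metric $g$, an area form $\omega$ and a second fundamental form $\mathrm{II}$. A vector field acts on tensors by the Lie derivative, and on functions on $\mathcal M^N$ by moving all $N$ points at once. Put
$$D(x,y)=\|x-y\|^2,\qquad x,y\in\mathcal M .$$

If $\mathcal M$ is a topological sphere, it has a conformal coordinate $z\in\mathbb C\cup\{\infty\}$. The conformal vector fields are those $X$ for which $Xz$ is a polynomial in $z$ of degree at most two. They form a six-dimensional real Lie algebra $\mathfrak g$, generate Möbius maps, and are analytic if $\mathcal M$ is. The fields with $XD=0$ form a proper subalgebra $\mathfrak k\subset\mathfrak g$, the Lie algebra of the compact group of rigid motions of $\mathcal M$.

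**Proposition 1 (Nirenberg, 1953; Hamilton, 1982).** *Every smooth metric near the round metric on $S^2$ is induced by an embedding in $\mathbb R^3$ near the standard one. The embedding can be chosen to depend smoothly on the metric, and it is analytic if the metric is.*

### 2.2 Gradient descent flows

For analytic potentials, the Lyapunov stable equilibria are exactly the local minimizers (Absil and Kurdyka, 2006). We use two further facts.

**Proposition 2 (see Lageman, 2007; Markdahl, 2019).** *Every trajectory of an analytic gradient descent flow on a closed analytic manifold converges to a critical point. The initial conditions whose limit has a negative Hessian eigenvalue form a null set.*

**Proposition 3 (strong maximum principle; Stroock and Varadhan, 1972).** *Let $X_0,X_1,\dots$ be finitely many smooth vector fields on a closed manifold. Suppose that $u$ is smooth, that $(X_0+\sum_{k\ge1}X_k^2)u\le0$, and that $x$ is a local minimizer of $u$. Then, for any $Y_1,\dots,Y_n$ among these fields,*
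$$u(e^{t_nY_n}\cdots e^{t_1Y_1}x)=u(x)$$
*for all sufficiently small $t_1,\dots,t_n\ge0$.*

### 2.3 Consensus seeking systems

Take a connected graph on $N$ nodes with edge weights $a_{ij}=a_{ji}>0$, and set $a_{ij}=0$ on non-edges. The disagreement function on $\mathcal M^N$ is
$$V(x)=\tfrac12\sum_{i<j}a_{ij}D(x_i,x_j).$$
Its zero set is the consensus manifold $\mathcal C$.

**Algorithm 4.** The CSS on $\mathcal M$ is the gradient descent flow of $V$,
$$\dot x_i=\mathbf P_{x_i}\sum_j a_{ij}(x_j-x_i),$$
where $\mathbf P_y$ is the orthogonal projection onto $\mathsf T_y\mathcal M$.

**Definition 5.** A *trap* is a local minimizer of $V$ outside $\mathcal C$. A surface is *synchronizing* if, for every connected weighted graph, almost all trajectories converge to $\mathcal C$.

**Definition 6.** Let $\mathcal M$ be a topological sphere. A *certificate* is a finite sum
$$L=X_0+\sum_{k\ge1}X_k^2,\qquad X_0,X_1,\ldots\in\mathfrak g, \tag{1}$$
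whose fields are not all in $\mathfrak k$, such that $LD\le0$ on $\mathcal M^2$. It is *strict* if $LD(x,y)<0$ whenever $x\ne y$.

A certificate generates a random Möbius motion under which no squared distance grows on average. The inequality is linear in $X_0$ and in the positive semidefinite $6\times6$ matrix $\sum X_k\otimes X_k$.

## 3 Main results

We first record what a certificate implies. Theorem 9 then shows that certificates characterize the absence of traps. Theorem 11 counts the surfaces that have one, and Theorem 13 treats surfaces of revolution.

### 3.1 Certificates on topological spheres

**Example 7.** On the unit sphere let $K_i=\mathbf P_xe_i$, $i=1,2,3$. Then $K_iD=-\langle e_i,x+y\rangle D$, so
$$\sum_iK_i^2D=(\|x+y\|^2-4)D=-D^2 .$$
This strict certificate recovers the theorem of Markdahl et al. (2018) for $S^2$. ♦

The right-hand side vanishes to fourth order on the diagonal, and this is unavoidable. For a smooth function $F=O(D)$ on $\mathcal M^2$, define a quadratic form on $\mathsf T\mathcal M$ by
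$$[F](\dot\gamma(0))=\lim_{t\to0}t^{-2}F(\gamma(0),\gamma(t)).$$
Then $[D]=g$ and $[XF]=X[F]$. A conformal map multiplies $g$ and $\omega$ by the same factor. Hence every operator (1) satisfies
$$[LD]=\lambda g,\quad\text{where }L\omega=\lambda\omega. \tag{2}$$

Write $\check L=-X_0+\sum X_k^2$, so that $\int f\,L\omega=\int(\check Lf)\,\omega$. Let $G_L$ be the group generated by the flows of $X_0,X_1,\dots$.

**Lemma 8.** *Let $L$ be a certificate.*

*(a) $L\omega=0$.*

*(b) Elements of $G_L$ map any given finite set to sets of arbitrarily small diameter.*

*(c) Every smooth 2-form annihilated by $L$ is a constant multiple of $\omega$.*

*(d) $X_k\omega\ne0$ for some $k\ge1$.*

**Proof.** (a) In (2) we have $\lambda\le0$, and $\int\lambda\omega=0$ by Stokes' theorem.

(b) Suppose that $G_L$ is relatively compact in the Möbius group. It then preserves a smooth area form, and we integrate over $\mathcal M^2$ with the product measure. From $\int LD=0$ we get $LD=0$. From $0=\int D\,LD=-\sum_{k\ge1}\int(X_kD)^2$ we get $X_kD=0$ for $k\ge1$, and then $X_0D=0$. This contradicts Definition 6.

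So $G_L$ contains a divergent sequence $\phi_n$ of Möbius maps. After passing to a subsequence, $\phi_n$ converges to a constant away from one point $y$. Let $E$ be a finite set. If $y\notin\phi E$ for some $\phi\in G_L$, then $\phi_n\phi$ shrinks $E$. Otherwise the connected set $G_Ly$ lies in $E$, so $G_L$ fixes $y$. Put $y=\infty$, so that $G_L$ consists of affine maps. If it contains a nonzero translation, the powers of that translation shrink $E$.

In the remaining case $G_L$ is abelian, since its commutators are translations. It therefore fixes a second point, say $z=0$. With $\xi=\log|z|$, each $X_k\xi$ is then a constant $c_k$. By (a), the density $\rho$ of area with respect to $\xi$ satisfies
$$\Big(\sum_{k\ge1}c_k^2\Big)\rho''+c_0\rho'=0 .$$
As $\rho$ is positive and integrable on $\mathbb R$, all $c_k$ vanish. So $G_L$ consists of rotations, which was excluded above.

(c) Suppose that $L(f\omega)=0$. By (a),
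$$0=\int f(\check Lf)\,\omega=-\sum_{k\ge1}\int(X_kf)^2\omega .$$
Thus $X_kf=0$ for $k\ge1$, and then $0=L(f\omega)=(X_0f)\omega$. So $f$ is $G_L$-invariant, and it is constant by (b).

(d) Otherwise (a) gives $X_0\omega=0$ as well. Then $G_L$ consists of isometries, contrary to (b). ∎

### 3.2 Traps on closed surfaces

**Theorem 9.** *For an analytic surface $\mathcal M\subset\mathbb R^m$, the following are equivalent.*

1. *No connected weighted graph has a trap.*
2. *No connected graph with unit weights has a trap.*
3. *$\mathcal M$ is a topological sphere with a certificate.*

*An analytic surface with a strict certificate is synchronizing. If statement 3 fails for a smooth surface, then some connected graph with unit weights has a trap and a nonempty open set of trajectories that stay away from $\mathcal C$.*

**Proof.** Let $L$ be a certificate, so that $LV\le0$, and let $x$ be a local minimizer of $V$. The identity in Proposition 3 extends by analyticity to all real $t_i$. Hence $V$ is constant on $G_Lx$, and Lemma 8(b) gives $V(x)=0$. Thus 3 implies 1, which implies 2.

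If $L$ is strict, then $\sum_{k\ge1}\operatorname{Hess}V(X_k,X_k)=LV<0$ at every critical point outside $\mathcal C$. Proposition 2 shows that $\mathcal M$ is synchronizing.

It remains to prove the last assertion. If $\mathcal M$ is not a sphere, it is multiply connected, and we argue as in Markdahl (2021b). For the cycle graph, the homotopy class of the geodesic polygon through the agents is locally constant on $\{V<\epsilon\}$, with $\epsilon$ independent of $N$. There are noncontractible polygons with $V=O(1/N)$. For large $N$, the set $\{V<\epsilon\}$ therefore has a component that misses $\mathcal C$. This component is forward invariant and contains a trap.

Now let $\mathcal M$ be a sphere without a certificate, scaled to have unit area. We first stabilize a continuum of agents against conformal motions, then add short-range couplings that resist all other motions, and finally discretize. Orthogonal complements of vector fields are taken in $L^2$. Put $\mathfrak p=\mathfrak g\cap\mathfrak k^\perp$.

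*Step 1: conformal motions.* We claim that some smooth symmetric function $w>0$ on $\mathcal M^2$ satisfies
$$\iint w\,XD=0,\qquad \iint w\,X^2D>0\qquad(X\in\mathfrak p\setminus\{0\}). \tag{3}$$
The two integrals define a linear form and a quadratic form on $\mathfrak p$. As $w$ varies, these pairs fill a convex cone. If (3) fails, a nonzero linear functional separates that cone from $\{0\}\times\{\text{positive definite forms}\}$. Being nonnegative on the latter set, the functional has the form $(\ell,Q)\mapsto\ell(X_0)+\sum_{k\ge1}Q(X_k)$, with fields in $\mathfrak p$ that are not all zero. Then $\iint w\,LD\le0$ for every $w$, so $L$ is a certificate. This proves the claim.

*Step 2: all other motions.* For a symmetric kernel $w$, define its force and Hessian by
$$\begin{aligned}F_w(x)&=\int w(x,y)(y-x)\,dy,\\ Q_w(X)&=\tfrac12\iint w\,\|X(x)-X(y)\|^2-\int\langle F_w,\mathrm{II}(X,X)\rangle .\end{aligned} \tag{4}$$
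For a symmetric 2-tensor $\Sigma$, define the local analogues
$$F_\Sigma=\operatorname{div}(\Sigma\nabla x),\qquad Q_\Sigma(X)=\int\Sigma^{ab}\langle\partial_aX,\partial_bX\rangle-\int\langle F_\Sigma,\mathrm{II}(X,X)\rangle ,$$
where $x$ and $X$ are viewed as maps into $\mathbb R^m$. The tangential part of $F_\Sigma$ is $\operatorname{div}\Sigma$. Differentiation along the flow of $X$ gives $\frac14\iint w\,XD=-\int\langle F_w,X\rangle$ and
$$\begin{aligned}\tfrac14\iint w\,X^2D&=Q_w(X)-\int\langle F_w,\nabla_XX\rangle,\\ \tfrac12\int\langle\Sigma,X^2g\rangle&=Q_\Sigma(X)-\int\langle F_\Sigma,\nabla_XX\rangle .\end{aligned} \tag{5}$$

Take $w$ from Step 1, so that $F_w\perp\mathfrak g$. On trace-free symmetric tensors the divergence is elliptic, and its adjoint has kernel $\mathfrak g$. Hence there is a smooth trace-free $\Sigma$ such that $F_\Sigma+F_w$ is normal. For conformal $X$ we have $\langle\Sigma,X^2g\rangle=0$. Adding the identities (5) shows that $Q_\Sigma+Q_w$ is positive definite on $\mathfrak p$.

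The Gauss equation and integration by parts give
$$Q_g(X)=\int\big(|\nabla X|^2-K|X|^2\big)=\tfrac12\int|Xg-(\operatorname{div}X)g|^2,$$
where $K$ is the Gaussian curvature. So $Q_g\ge0$ has kernel $\mathfrak g$ and is $H^1$-coercive on $\mathfrak g^\perp$. Put $Q=Q_g+\epsilon(Q_\Sigma+Q_w)$. For $Y\in\mathfrak p$ and $Z\in\mathfrak g^\perp$ we get, in $H^1$ norms,
$$Q(Y+Z)\ge c\|Z\|^2+\epsilon\big(c\|Y\|^2-C\|Y\|\|Z\|-C\|Z\|^2\big).$$
Fix $\epsilon>0$ so small that $g+\epsilon\Sigma$ is positive definite and $Q\ge2c_0\|\cdot\|_{L^2}^2$ on $\mathfrak k^\perp$, for some $c_0>0$.

*Step 3: a smooth kernel.* Let $k_t$ be the heat kernel of $\operatorname{div}((g+\epsilon\Sigma)\nabla\,\cdot\,)$, whose eigenvalues we denote by $-\lambda_j$. Put $w_t=k_t/t+\epsilon w$, so that $w_t\ge\epsilon\min w$. As $t\to0$, the force $F_{w_t}$ converges uniformly to the normal field $F_g+\epsilon(F_\Sigma+F_w)$. In terms of the eigenfunction coefficients $\hat X_j\in\mathbb R^m$,
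$$\frac1{2t}\iint k_t\,\|X(x)-X(y)\|^2=\sum_j\frac{1-e^{-t\lambda_j}}t\|\hat X_j\|^2 . \tag{6}$$

For small $t$ we have $Q_{w_t}\ge c_0\|\cdot\|_{L^2}^2$ on $\mathfrak k^\perp$. Otherwise there are $t_n\to0$ and fields $X^n\in\mathfrak k^\perp$ of unit norm with $Q_{w_{t_n}}(X^n)<c_0$. The sums (6) are then bounded, so
$$\limsup_n\sum_{\lambda_j>\lambda}\|\hat X^n_j\|^2\le C/\lambda .$$
A subsequence therefore converges in $L^2$. By Fatou's lemma, its limit is an $H^1$ field in $\mathfrak k^\perp$ of unit $L^2$ norm with $Q\le c_0$. This contradicts Step 2.

*Step 4: finitely many agents.* To cancel the remaining tangential force we use the operator
$$RX(x)=\mathbf P_x\int\langle X(x)-X(y),x-y\rangle(x-y)\,dy .$$
It is symmetric, with $\langle RX,X\rangle_{L^2}=\frac18\iint(XD)^2$. It is the sum of a smooth positive definite multiplier and an integral operator with smooth kernel. Hence it is Fredholm, its kernel is $\mathfrak k$, and it is coercive on $\mathfrak k^\perp$.

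Partition $\mathcal M$ into $N$ cells of equal area whose diameters tend to zero as $N\to\infty$. Pick a point $x_i$ in each cell and put $a_{ij}=w_t(x_i,x_j)$. Define $F_a$, $Q_a$, $R_N$ and the $L^2$ norm by replacing integrals with averages over the $x_i$. Then $x=(x_i)$ is an equilibrium exactly when $F_a$ is normal, and $\operatorname{Hess}V=N^2Q_a$.

To a tangent vector $v=(v_i)$, associate the field equal to $\mathbf P_yv_i$ at the points $y$ of the $i$th cell. For fixed $t$, uniform continuity shows that the discrete and continuous quadratic forms differ by $o(1)\|v\|^2$. Inner products with a basis of $\mathfrak k$ differ by $o(1)\|v\|$. So for large $N$, the forms $Q_a$ and $R_N$ are coercive, with half the previous constants, on the orthogonal complement of
$$\mathfrak k_N=\{(X(x_i))_i:X\in\mathfrak k\}.$$

Let $f_i=\mathbf P_{x_i}F_a(x_i)$. We can make $\|f\|_\infty$ as small as we like by choosing first $t$ and then $N$. Since $V$ is invariant under rigid motions, $f\perp\mathfrak k_N$. Solve $R_Nv=f$ with $v\perp\mathfrak k_N$. Coercivity bounds $v$ in $L^2$. Inverting the multiplier then gives $\|v\|_\infty\le C\|f\|_\infty$, with $C$ depending only on $\mathcal M$. Replace the weights by
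$$a_{ij}+\langle v_i-v_j,x_i-x_j\rangle .$$
This changes the tangential force by exactly $-f$. For small $f$, the weights remain positive and the Hessian remains positive definite on $\mathfrak k_N^\perp$.

Thus $x$ is an equilibrium whose Hessian is positive semidefinite with kernel $\mathfrak k_N$. Its orbit under rigid motions is a nondegenerate manifold of local minimizers, and it attracts an open set.

*Step 5: unit weights.* The identity component of the symmetry group acts freely near $x$. By the implicit function theorem on a transversal slice, the conclusion of Step 4 persists under small changes of the weights. After scaling, we may assume that the $a_{ij}$ are positive integers.

Choose a prime $p>\max a_{ij}$ and sets $E_{ij}=E_{ji}\subset\mathbb F_p\setminus\{0\}$ with $a_{ij}$ elements. Take nodes $(i,\alpha)$ with $\alpha\in\mathbb F_p^n\setminus\{0\}$. Join $(i,\alpha)$ to $(j,\beta)$ when $i\neq j$ and $\alpha\cdot\beta\in E_{ij}$. Each node of class $i$ has $a_{ij}p^{n-1}$ neighbors in class $j$, so placing class $i$ at $x_i$ gives an equilibrium. For $n\ge2$ the graph is connected, since linearly independent vectors in one class have a common neighbor.

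The Hessian preserves the vectors that are constant on classes, and there it is $p^{n-1}$ times the old Hessian. Expansion in additive characters shows that each adjacency block has norm at most $a_{ij}p^{n/2}$ on functions of mean zero. On the orthogonal complement, the Hessian is therefore $p^{n-1}$ times the block diagonal part of the old Hessian, up to an error $O(p^{n/2})$.

These diagonal blocks are positive definite. Indeed, a nonzero conformal field has at most two zeros, so $\mathfrak k_N$ contains no nonzero vector supported at one agent. For large $n$, the conclusion of Step 4 thus holds for this graph with unit weights. ∎

### 3.3 Rigidity of synchronizing surfaces

By Lemma 8(c), a certificate determines the metric up to scale. We now count the metrics that arise.

Let $\mathcal D$ be the real span of the operators $X$ and $X^2$, $X\in\mathfrak g$, acting on functions on the Riemann sphere. Its complexification is spanned by the fields $z^{a+1}\partial_z$ and $\bar z^{b+1}\partial_{\bar z}$, $|a|,|b|\le1$, and their symmetrized products. Its elements therefore act by
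$$\Lambda(z^j\bar z^k)=\sum_{a,b}\pi_{ab}(j,k)\,z^{j+a}\bar z^{k+b},$$
where the $\pi_{ab}$ range independently over the following spaces.

| $(a,b)$ | $\pi_{ab}$ lies in the span of |
|---|---|
| $(0,0)$ | $j,\ k,\ j^2,\ jk,\ k^2$ |
| $(\pm1,0)$ | $j,\ j^2,\ jk$ |
| $(0,\pm1)$ | $k,\ k^2,\ jk$ |
| $(\pm2,0)$ | $j(j\pm1)$ |
| $(0,\pm2)$ | $k(k\pm1)$ |
| $(1,\pm1),\ (-1,\pm1)$ | $jk$ |

Hence $\dim\mathcal D=25$. For a measure $\mu$, put $\operatorname{Ann}\mu=\{\Lambda\in\mathcal D:\Lambda^*\mu=0\}$.

Let $\mathcal D_+\subset\mathcal D$ be the open convex cone of operators (1) whose fields $X_k$, $k\ge1$, span $\mathfrak g$. Each $\Lambda\in\mathcal D_+$ is elliptic with analytic coefficients. It has a unique stationary probability measure $\omega_\Lambda$, which is an analytic area form and depends analytically on $\Lambda$.

**Lemma 10.** *$\operatorname{Ann}\omega_\Lambda=\mathbb R\Lambda$ for all $\Lambda$ in an open dense subset of $\mathcal D_+$.*

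**Proof.** By analyticity it suffices to find one such $\Lambda$. We do this by degenerating to the affine group, where moments can be computed.

Let $\mathcal D_0\subset\mathcal D$ be spanned by $X$ and $X^2$ for the fields that vanish at $\infty$. These operators have only terms with $a,b\le0$. For generic $\Lambda\in\mathcal D_0\otimes\mathbb C$, the equations $m(1)=1$ and $m\circ\Lambda=0$ determine a linear functional $m$ on polynomials. Its moments $m_{jk}=m(z^j\bar z^k)$ are rational functions of $\Lambda$. We claim that the matrix
$$\big(m(\Lambda'z^j\bar z^k)\big), \tag{7}$$
indexed by $(j,k)$ and by $\Lambda'$ in a basis of $\mathcal D$, has generic rank 24.

Since $\Lambda$ lies in the kernel, it suffices to find a subfamily with rank 24. Take
$$\Lambda=\lambda(z\partial_z,\bar z\partial_{\bar z})-\partial_z-\partial_{\bar z},$$
where $\lambda$ is a quadratic polynomial with no constant term and five indeterminate coefficients. Then
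$$\lambda(j,k)\,m_{jk}=j\,m_{j-1,k}+k\,m_{j,k-1}. \tag{8}$$
The hyperplanes $H_{jk}=\{\lambda:\lambda(j,k)=0\}$, $(j,k)\ne(0,0)$, are distinct. So $m_{j'k'}$ has no pole along $H_{jk}$ unless $j'\ge j$ and $k'\ge k$. The moment $m_{jk}$ does have one, since the right-hand side of (8) is positive at the point $\lambda(u,v)=(u+v)(j+k-u-v)$ of $H_{jk}$.

Let $\Lambda'\ne0$ satisfy $m\circ\Lambda'=0$, with coefficients $\pi'_{ab}$ that are polynomial in $\lambda$. Let $(a,b)$ be lexicographically largest with $\pi'_{ab}\neq0$. Comparing poles shows that $\pi'_{ab}(j,k)$ vanishes on $H_{j+a,k+b}$ for all integers $j,k\ge3$. After the equation of the hyperplane is solved for one coefficient of $\lambda$, this is a rational identity, so it extends to complex $j,k$.

For generic $\lambda$, the polynomial $\pi'_{ab}$ is therefore a multiple of the irreducible quadratic $\lambda(j+a,k+b)$. By the table, it has a factor $j$ or $k$ unless $(a,b)=(0,0)$. So the leading term of every nonzero $\Lambda'$ in the kernel is a multiple of the leading term of $\Lambda$. Subtracting that multiple of $\Lambda$ must leave zero. This proves the claim.

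Fix a nonzero $24\times24$ minor of (7), involving monomials of degree at most $d$. Put $\phi=(1+|z|^2)^{d+1}$. Consider $\Lambda=X_0+\sum_{k=1}^4X_k^2\in\mathcal D_0$, where $X_1,\dots,X_4$ form a basis of the affine fields. If $X_0$ is a sufficiently strong contraction of $\mathbb C$, then
$$\Lambda\phi\le C-\phi,\qquad \operatorname{div}X_0(\infty)>0. \tag{9}$$
This holds on a nonempty open subset of $\mathcal D_0$. We may therefore assume that the moments up to degree $d+2$ are determined and that the minor is nonzero at $\Lambda$.

Complete the basis with $X_5,X_6$, and put $\Lambda_n=\Lambda+(X_5^2+X_6^2)/n\in\mathcal D_+$. Along a subsequence, $\omega_{\Lambda_n}$ converges weakly to a $\Lambda$-stationary probability measure $\mu$. Suppose that $\dim\operatorname{Ann}\omega_{\Lambda_n}\ge2$ for all $n$. Then $\dim\operatorname{Ann}\mu\ge2$.

The measure $\mu$ is not concentrated at $\infty$. To see this we use a standard inequality (cf. Baxendale, 1989): for an elliptic operator (1), the stationary mean of
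$$\operatorname{div}X_0+\sum_{k\ge1}X_k\operatorname{div}X_k$$
is nonpositive. Indeed, the mean does not depend on the area form that defines the divergence, and for the stationary form it equals $-\sum\int(\operatorname{div}X_k)^2$. The inequality passes to $\mu$, whereas the integrand is positive at $\infty$ by (9).

Let $\mu_0$ be the normalized restriction of $\mu$ to $\mathbb C$. It is again $\Lambda$-stationary. Apply stationarity to $f(\phi)$, where $f$ is smooth, concave, nondecreasing and eventually constant, and let $f'\uparrow1$. By (9) this gives $\int\phi\,d\mu_0\le C$.

Cutting off monomials at large $|z|$ now shows that $\mu_0$ has the moments $m_{jk}$ for $j+k\le d+2$. It also shows that $m(\Lambda'z^j\bar z^k)=0$ for $j+k\le d$ and $\Lambda'\in\operatorname{Ann}\mu$. The nonzero minor gives $\dim\operatorname{Ann}\mu\le1$, a contradiction. ∎

Call a smooth family of surfaces, parametrized by an open subset of $\mathbb R^n$, *effective* if no derivative of the induced metric in a nonzero parameter direction has the form $Xg+cg$, with $X$ a vector field and $c$ a constant. For positively curved surfaces in $\mathbb R^3$, which are infinitesimally rigid, this says that no parameter direction acts as a similarity.

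**Theorem 11.** *An effective family of synchronizing surfaces in $\mathbb R^m$ has at most 18 parameters. There are effective 18-parameter families of synchronizing, analytic, positively curved surfaces in $\mathbb R^3$ arbitrarily close to the round sphere.*

**Proof.** *Upper bound.* By Theorem 9, every member is a sphere with a certificate. Uniformize with smooth dependence on the parameter $s$ (Ahlfors and Bers, 1960) and normalize the areas. The metrics are then described by area forms $\omega_s$ on the Riemann sphere.

On the open set where $\dim\operatorname{Ann}\omega_s$ is minimal, these annihilators form a smooth vector bundle. Fix a point of that set, with area form $\omega$ and certificate $L$. Extend $\Lambda=\check L$ to a local section $\Lambda_s$. For every parameter direction and every $X\in\mathfrak g$,
$$\Lambda^*\dot\omega=-\dot\Lambda^*\omega,\qquad \Lambda^*(X\omega)=-[X,\Lambda]^*\omega .$$
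Both right-hand sides lie in the space $\{(\Lambda')^*\omega:\Lambda'\in\mathcal D\}$, which has dimension $25-\dim\operatorname{Ann}\omega$.

Put $\iota=\dim(\mathfrak g\cap\operatorname{Ann}\omega)$. By effectiveness, the forms $\dot\omega$ and $X\omega$ span a space of dimension $n+6-\iota$. They have integral zero, so $\Lambda^*$ is injective on that space by Lemma 8(c). Lemma 8(d) gives $\Lambda\notin\mathfrak g$, so $\dim\operatorname{Ann}\omega\ge\iota+1$. Hence $n+6-\iota\le24-\iota$, that is, $n\le18$.

*Lower bound.* Add the squares of the three rotation fields to the certificate of Example 7. The result $L_0$ lies in $\mathcal D_+$ and satisfies $L_0D_0=-D_0^2$, where $D_0$ refers to the unit sphere.

Let the fields of $L$ be close to those of $L_0$. By Proposition 1, the conformal metric with area form $4\pi\omega_{\check L}$ is induced on an analytic, positively curved surface near the unit sphere. By (2), the quadratic term of $LD$ at the diagonal vanishes. The cubic term vanishes because $LD$ is symmetric. So $LD+D_0^2$ vanishes to fourth order on the diagonal and is small in $C^4$. Taylor's theorem gives $LD\le-\frac12D_0^2$, and the surface is synchronizing by Theorem 9.

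The operators $\check L$ fill a neighborhood of $L_0$ in $\mathcal D_+$, and their fields can be chosen to depend smoothly on the operator. The derivative of $\Lambda\mapsto\omega_\Lambda$ has kernel $\operatorname{Ann}\omega_\Lambda$. By Lemma 10 there are points arbitrarily near $L_0$ at which this derivative has rank 24 and the forms $X\omega_\Lambda$, $X\in\mathfrak g$, span six dimensions. Choose 18 directions whose images are independent modulo those six. They span an effective family near that point. ∎

### 3.4 Convergence on surfaces of revolution

A topological sphere of revolution in $\mathbb R^3$ has a conformal coordinate $z=e^\zeta$, $\zeta=\xi+i\theta$, in which
$$x=(r\cos\theta,\ r\sin\theta,\ h),\qquad r'=rp,\quad h'=rq,\quad (p,q)=(\cos\psi,\sin\psi).$$
Here $r,h,\psi$ depend on $\xi$, and primes denote $d/d\xi$. The slope angle $\psi$ determines the surface up to similarity. The *length* of the surface is its extent along the axis, and its *width* is $2\max r$.

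**Example 12.** For $A,B>0$, define $\mathcal S_{A,B}$ by
$$\tan^2\frac\psi2=\frac{A+e^{2\xi}}{B+e^{-2\xi}},\qquad0<\psi<\pi. \tag{10}$$
With $4a=e^{2\xi}+e^{-2\xi}+A+B$ and $2b=B-A$, this is equivalent to
$$2ap=b-a',\qquad\text{that is,}\qquad(ar^2)'=br^2. \tag{11}$$
Near $z=0$, the functions $r/|z|>0$ and $h$ are analytic in $|z|^2$, and the other pole is similar. So $\mathcal S_{A,B}$ is a closed analytic surface. The ratio $\kappa=\psi'/q$ of its principal curvatures satisfies
$$\kappa>0,\qquad\delta:=1-\kappa=\frac{AB-1}{(A+e^{2\xi})(B+e^{-2\xi})}. \tag{12}$$
Hence it is strictly convex, and it is round exactly when $AB=1$.

We have $(q/r)'=-\delta p\,q/r$. Thus $q\ge r/\max r$ if $AB\ge1$, and the reverse inequality holds strictly off the equator if $AB<1$. Integrating $|dh/dr|=q/|p|$ shows that the length is at least the width exactly when $AB\ge1$.

For $A=B>1$ the metric is a multiple of $(d\xi^2+d\theta^2)/(A+\cosh2\xi)$. These are the sausages of King (1993) and Rosenau (1995), known as an ancient solution of the Ricci flow. Their ratio of length to width tends to infinity with $A$. ♦

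**Theorem 13.** *Every synchronizing surface of revolution in $\mathbb R^3$ is similar to some $\mathcal S_{A,B}$. A surface of revolution whose length is at least its width is synchronizing if and only if it is similar to $\mathcal S_{A,B}$ with $AB\ge1$.*

**Proof.** *Necessity.* By Theorem 9 the surface is a sphere with a certificate $L$. Each $X_k\zeta$ is a linear combination of $e^\zeta,1,e^{-\zeta}$. So the $\theta$-average of $\check L\xi$ is a constant $b$, and that of $\sum_{k\ge1}(X_k\xi)^2$ is
$$a=a_+e^{2\xi}+a_0+a_-e^{-2\xi}\ge0,\qquad a_\pm\ge0 .$$
By Lemma 8(d), $a\not\equiv0$. Testing $L\omega=0$ against functions of $\xi$ gives $(ar^2)''=b(r^2)'$. Since $(ar^2)'$ and $r^2$ tend to zero at the poles, (11) follows.

Recall that $p\to\mp1$ as $\xi\to\pm\infty$. If $a_+a_-=0$, these limits and (11) force $p=-\tanh(\xi-\xi_0)$, which describes a round sphere. Otherwise, translate $\xi$ and rescale $L$ so that $a$ and $b$ take the form in Example 12, with real $A,B$. Then
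$$2a(1-p)=A+e^{2\xi},\qquad2a(1+p)=B+e^{-2\xi}.$$
Hence $A,B\ge0$, and (10) holds up to reflection. If $A$ or $B$ were zero, the height above one pole would be asymptotic to a nonzero multiple of $r^3$, contradicting smoothness.

*Sufficiency.* Let $AB\ge1$. Put $\nu=(A+B+2)/4$ and
$$L=X_1^2+X_2^2+\nu\,\partial_\xi^2-b\,\partial_\xi,\qquad X_1\zeta=\sinh\zeta,\quad X_2\zeta=i\cosh\zeta .$$
By Theorem 9 it suffices to show that $L$ is a strict certificate. Write
$$S=\sinh\xi,\qquad C=\cosh\xi,\qquad W=C+pS>0,\qquad T=qS .$$
Then $a=S^2+\nu$. On functions of one point, $L=a\partial_\xi^2+C^2\partial_\theta^2-b\partial_\xi$. So (11) gives $L\omega=0$, and $[LD]=0$ by (2). From $p'=-\kappa q^2$, $q'=\kappa pq$ and the derivative of (11), we obtain
$$W'=pW+\delta qT,\qquad T'=qW-\delta pT,\qquad\nu\kappa q^2=W^2+\delta T^2. \tag{13}$$

*Step 1: reduction to a meridian.* Let $\Delta$ denote the difference between the values at two points. Then
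$$\tfrac12LD=\|\Delta X_1x\|^2+\|\Delta X_2x\|^2+\nu\|\Delta x'\|^2+\langle\Delta Lx,\Delta x\rangle .$$
The horizontal coordinate $Z=re^{i\theta}$ and the height satisfy
$$\begin{gathered}X_1Z=\tfrac r2\big(We^{2i\theta}-C+pS\big),\qquad X_2Z=\tfrac{ir}2\big(We^{2i\theta}+C-pS\big),\\ X_1h-iX_2h=rTe^{i\theta},\qquad LZ=-\Pi Z,\qquad\Pi:=2W^2+T^2+\nu p^2 .\end{gathered}$$
With $t=1-\cos\Delta\theta$, substitution yields
$$\tfrac12LD=F-r_1r_2\Big(t\big[2(\Delta W)^2+(\Delta T)^2+\nu(\Delta p)^2\big]+2t^2W_1W_2\Big), \tag{14}$$
where
$$F=|\Delta\sigma|^2-\Delta r\,\Delta(r\Pi)+\Delta h\,\Delta(Lh),$$
$$\sigma=r\alpha,\qquad\alpha=(C,\ pS,\ qS,\ \sqrt\nu\,p,\ \sqrt\nu\,q).$$
The subtracted term in (14) is nonnegative, and it is positive for distinct points on one parallel. It remains to prove that $F<0$ when $h_1<h_2$.

*Step 2: reduction to one point.* Suppose first that neither point is a pole, and let dots denote $d/dh$. The identity $[LD]=0$ along a meridian reads
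$$(Lh)^{\cdot}=\dot r\,(r\Pi)^{\cdot}-|\dot\sigma|^2 .$$
Let $\varrho$ be $r$ minus its affine interpolant on $[h_1,h_2]$. By strict convexity of the surface, $0<\varrho\le r$ inside this interval. Integration gives
$$-\frac F{\Delta h}=\int\Big|\dot\sigma-\frac{\Delta\sigma}{\Delta h}\Big|^2dh+\int\varrho\,(r\Pi)^{\cdot\cdot}\,dh .$$

Let $\chi$ be any smooth $\mathbb R^5$-valued function. Apply $|u|^2\ge2u\cdot v-|v|^2$ to the first integrand with $v=(\varrho\chi)^{\cdot}$, and integrate by parts. This gives
$$-\frac F{\Delta h}\ge\int\varrho\,\Big((r\Pi)^{\cdot\cdot}-2\chi\cdot\ddot\sigma+|\chi|^2\ddot r-\varrho|\dot\chi|^2\Big)dh .$$
For any function $f$ we have $(rf)^{\cdot\cdot}=\mathcal Af/(rq^2)$, where $\mathcal Af=f''+\delta pf'-\kappa f$. Using $\varrho\le r$, we conclude that
$$-\frac F{\Delta h}\ge\int\frac{\varrho\,\Psi}{rq^2}\,dh,\qquad\Psi:=\mathcal A\Pi-2\chi\cdot\mathcal A\alpha-\kappa|\chi|^2-|\chi'|^2. \tag{15}$$
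If $\Psi>0$, then (15) extends to the poles by Fatou's lemma and gives $F<0$.

*Step 3: choice of $\chi$.* Take
$$\chi=\Big(0,\ \tfrac32W,\ T,\ \sqrt\nu\,p\big(1+\tfrac12q^2\big),\ \tfrac12\sqrt\nu\,q^3\Big).$$
We use the identities
$$\mathcal A(f^2)=2f\mathcal Af+2f'^2+\kappa f^2,\qquad\mathcal AC=\delta W,\qquad p\mathcal Ap+q\mathcal Aq=-\kappa-\kappa^2q^2 .$$
Group the term $2W^2$ of $\Pi$ with the first two components of $\chi$, the term $T^2$ with the third, and $\nu p^2$ with the last two. The three groups give
$$\Psi=\Big[W\mathcal AW+\tfrac74W'^2+\big(3\delta-\tfrac14\kappa\big)W^2\Big]+T'^2+\tfrac34\nu\kappa q^4(1+\kappa+3\kappa p^2).$$
By (13), $W'^2+T'^2=W^2+\delta^2T^2$ and
$$\mathcal AW=\big(2\delta-(1+\kappa)q^2\big)W+\big(\delta'+\delta(1+\kappa)p\big)qT .$$
Since $AB\ge1$, formula (12) gives $0\le\delta<1$ and $|\delta'|\le2\delta$. Inserting the last identity of (13) and dropping nonnegative terms, we find
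$$\begin{aligned}\Psi&\ge\Big(5\delta+1-\tfrac14\kappa-\tfrac14(1+\kappa)q^2\Big)W^2-4\delta qW|T|+\delta\Big(\delta+\tfrac34(1+\kappa)q^2\Big)T^2\\&\ge\tfrac14W^2+\delta\Big(5W^2-4qW|T|+\tfrac32q^2T^2\Big)\\&\ge\tfrac14W^2>0 .\end{aligned}$$
So $L$ is a strict certificate. ∎

## 4 Conclusions

Whether some network can be trapped on a closed analytic surface is decided by its six conformal vector fields. The surfaces that synchronize all networks depend on 18 effective parameters, and the elongated surfaces of revolution among them are given by (10).

Two cases are not settled here. A certificate that is not strict rules out stable equilibria besides consensus, but we do not prove that it gives almost global convergence. For flattened surfaces of revolution, Theorem 13 leaves the $\mathcal S_{A,B}$ with $AB<1$ as the only candidates. The perturbation argument of Theorem 11 shows that those with $(A,B)$ near $(1,1)$ are synchronizing, but we do not know whether all of them are.
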